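# When Does Temporally-Consistent Survival Regression Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study temporally-consistent survival regression (TCSR), which fits a hazard model by repeatedly regressing on its own predictions at the next state. Maystre and Russo proved that it converges in $K$ steps when the $K$ horizons share no parameters. They left open the general case, which includes the Cox model. We turn their theorem into a characterization. A convex log-linear model always has a fixed point, but convergence can be guaranteed if and only if the model is separable. For the Cox model, TCSR can imitate an arbitrary continuous map, even if the model is correct and nothing is censored. We then give guarantees without separability. For a correct model with linearly shared parameters, TCSR converges geometrically in large samples after a $K$-step warm start, provided that the censoring probability per step is below $\sin^2\frac{\pi}{K+1}$. This threshold is sharp. At any level of censoring, a variant that stops after $K+1$ steps is asymptotically at least as precise as TCSR.

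## 1 Introduction

In dynamic survival analysis, each subject is observed as a sequence of states, and the goal is to predict the time until an event. If the states form a Markov chain, the survival distribution at one state is a shifted average of those at the next. Maystre and Russo [1] built TCSR on this identity and found it to be more data-efficient than regression on observed outcomes.

Their main guarantee [1, Proposition 2 and Corollary 4] concerns *separable* log-linear models, in which each horizon has its own parameters. The Cox model used in their experiments shares its coefficients across horizons, so it is not covered. They observed no failure to converge and left the general case open. This leads to our question: Which forms of parameter sharing does TCSR tolerate, and on which data?

We give three answers.

1. Without assumptions on the data beyond non-degeneracy, it tolerates none. Every non-separable closed convex parameter set admits uncensored data on which TCSR oscillates, and uncensored data on which it has several fixed points. Existence of a fixed point does extend to all such sets (Theorem 1).
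2. A correct model is not enough. For the Cox model, TCSR can approximate any continuous dynamics on uncensored data that the model fits exactly (Theorem 2).
3. A correct model, light censoring and a warm start are enough in large samples. We find the exact worst-case rate and censoring threshold, and we give a finite procedure that needs no threshold (Theorem 4).

**Organization of the paper.** We review earlier work below and fix notation in Section 2. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. Complete proofs are in Appendix A.

### 1.1 Related work

The closest work is [1], whose theorem is the implication (i) $\Rightarrow$ (ii) of our Theorem 1. Vargas Vieyra and Frossard [2] stabilize a deep version of TCSR with a target network and evaluate it empirically. Escobar-Bach et al. [3] analyze a nonparametric estimator in continuous time. Maystre et al. [4] study a related classification loss, with an analysis of the tabular case. Yan et al. [5] apply linear temporal-difference (TD) learning to remaining lifetimes. We know of no earlier convergence proof or counterexample for TCSR with parameters shared across horizons.

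In reinforcement learning, De Asis et al. [6] obtain stability by bootstrapping each horizon from the previous one. Linear TD learning converges on-policy [7], as do linear distributional methods based on the Cramér distance [8]. Divergence is classical with nonlinear models [7] and with off-policy weights [9]. Our example in Section 4.1 adapts the idea of [9]. Theorem 2(b) uses a different mechanism: the regression weights of TCSR depend on the current model.

We borrow approximation by sums of sigmoidal ridge functions [10], an inequality of Haagerup and de la Harpe [11], and minimum-distance estimation [12, 13]. Theorem 4(c) applies the classical efficiency argument of [12, 13] to TCSR.

## 2 Preliminaries

Fix a horizon $K\ge2$, and let $\varnothing$ be the terminal state. We write $h(k|x)$ for the hazard $k$ steps after state $x$, $S(k|x)=\prod_{l=1}^k[1-h(l|x)]$ for the survival function, and $f(k|x)=h(k|x)S(k-1|x)$. The logistic function is $\sigma$, and $H[\cdot\|\cdot]$ is the cross-entropy.

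**Datasets.** A dataset is a finite collection of sequences, which we split into transitions $(x,x')$. It is *uncensored* if every sequence ends in $\varnothing$. It is *balanced* if it is uncensored and exactly half of the transitions out of each state lead to $\varnothing$.

### 2.1 Log-linear hazards and TCSR

We consider models
$$h_\theta(k|x)=\sigma\big(c_{x,k}+\phi_{x,k}^\top\theta^{(k)}\big),\qquad \theta\in\Theta\subseteq E=\mathbf R^{D_1}\times\dots\times\mathbf R^{D_K},$$
where $\Theta$ is nonempty, closed and convex. The offsets $c_{x,k}$ are known. They fit the framework of [1], where one can freeze a coordinate of each block. Let $\Theta^{(k)}$ be the projection of $\Theta$ on block $k$. The model is *separable* if $\Theta=\prod_k\Theta^{(k)}$. The Cox model,
$$h_\theta(k|x)=\sigma(\alpha_k+\beta^\top\phi_x),$$
has $\theta^{(k)}=(\alpha_k,\beta)$ and no offsets. It is not separable.

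Given $\theta$, a transition $(x,x')$ has weight $w_1=1$ and label $y_1=\mathbf 1\{x'=\varnothing\}$ at horizon 1. For $k\ge2$ it has $w_k=S_\theta(k-2|x')$ and $y_k=h_\theta(k-1|x')$ if $x'\neq\varnothing$, and $w_k=0$ otherwise. TCSR iterates the map
$$F(\theta)=\arg\min_{\vartheta\in\Theta}L(\vartheta;\theta),\qquad L=\sum_{k=1}^KL_k,\qquad L_k(\vartheta;\theta)=\sum_{(x,x')}w_kH[y_k\|h_\vartheta(k|x)].$$
Allowing real multiplicities for the transitions gives the population iteration (5) of [1].

**Assumption A1** (Rank). *For each $k$, the vectors $\phi_{x,k}$ of the transitions with $w_k>0$ span $\mathbf R^{D_k}$.*

**Assumption A2** (Non-degeneracy). *$L_1$ has bounded sublevel sets on $\Theta^{(1)}$.*

Neither assumption depends on $\theta$. They play the role of the rank and finite-MLE conditions in [1]. A dataset satisfying both is *regular*.

## 3 Convergence analysis

We first characterize the models for which convergence can be guaranteed (Section 3.1). We then turn to the Cox model (Section 3.2) and to guarantees for shared parameters (Section 3.3).

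### 3.1 Separability is necessary and sufficient

**Theorem 1.** *Let $\Theta$ be nonempty, closed and convex.*

*(a) On every regular dataset, $F$ is well defined and continuous. There is a compact convex $C\subseteq\Theta$ with $F^K(\Theta)\subseteq C$ and $F(C)\subseteq C$. In particular, $F$ has a fixed point.*

*(b) The following are equivalent, where (ii)–(iv) range over all features and offsets.*

- *(i) $\Theta$ is separable.*
- *(ii) On every regular dataset, TCSR reaches a unique fixed point in $K$ steps from any start.*
- *(iii) On every regular uncensored dataset, TCSR converges from any start.*
- *(iv) On every regular uncensored dataset, $F$ has only one fixed point.*

*Sketch of proof.* For (a), a bound on the first $k-1$ blocks gives a bound on block $k$ one step later. For (b), if $\Theta$ is not a product, then pulling on some block $k$ moves an earlier block $j$. We build data on which block $j$ switches this pull on or off. $\square$

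Thus no proper coupling of the horizons is safe, be it equal coefficients, a spline basis, a monotone baseline or a joint norm bound. The converse needs offsets to cover degenerate sets. For example, without offsets $F$ is constant on the non-separable set $\{\theta\in\mathbf R^3:\theta^{(2)}=0,\ 0\le\theta^{(3)}\le\theta^{(1)}\}$, because all labels at horizon 3 equal $1/2$.

### 3.2 The Cox model can follow arbitrary dynamics

The next result uses neither offsets nor horizon-dependent features. Let $I=[1,2]^d$. Consider the Cox model with $d+1$ covariates, and write $\beta=(\beta_0,z)$. A regular dataset *$\eta$-emulates* a map $g:I\to I$ if there is a compact convex neighborhood $A$ of $(\alpha,\beta_0)=(0,1)$ such that, for every $\theta\in A\times I$, the point $F(\theta)=(\alpha^+,\beta_0^+,z^+)$ satisfies
$$(\alpha^+,\beta_0^+)\in\operatorname{int}A,\qquad |z^+-g(z)|<\eta .$$

**Theorem 2.** *Let $g:I\to I$ be continuous and let $\eta>0$.*

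*(a) For every $K\ge2$, some uncensored dataset $\eta$-emulates $g$.*

*(b) For every sufficiently large $K$, some balanced dataset $\eta$-emulates $g$.*

The empirical chain of a balanced dataset has all hazards equal to $1/2$. In (b), the Cox model is therefore exact, with $\theta^\star=0$.

*Sketch of proof.* Many sequences with small covariates hold $\alpha$ near zero and act as a ridge penalty on $\beta$. The other sequences implement a threshold network. In (b), a state that is wrongly predicted to be almost immortal gives its predecessor a total weight of order $K$. The evidence against that prediction has bounded weight. $\square$

Collecting more data does not remove the failure.

**Corollary 3.** *For every $q$ and all large $K$, there is a finite Markov chain that obeys a two-covariate Cox model and has the following property. Almost surely, for all large $N$, TCSR on $N$ independent uncensored trajectories has at least $q$ fixed points bounded away from $\theta^\star$. It also fails to converge from an open set of starting points that does not depend on $N$.*

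### 3.3 Guarantees with shared parameters

Let $\mu(x)$ be the expected number of transitions out of $x$ in one sequence.

**Assumption A3** (Sampling). *The $N$ sequences are i.i.d. on a finite state space. Given the past, each move from $x$ is drawn from $p(\cdot|x)$, and after each move to a non-terminal state the sequence is censored with probability at most $\rho\in[0,1]$. The set $\Theta$ is a linear subspace with $\Theta^{(k)}=\mathbf R^{D_k}$. The hazards of $p$ are $h_{\theta^\star}$ for some $\theta^\star\in\Theta$. For each $k$, the vectors $\phi_{x,k}$ with $\mu(x)>0$ span $\mathbf R^{D_k}$.*

This covers the Cox model and its extensions with time-varying coefficients in a fixed basis.

**Warm start.** Run $K$ iterations of TCSR over the separable set $E$, and call the result $\bar\theta$. It solves $\Psi_N(\bar\theta)=0$, where
$$\Psi_N(\theta)=\frac1N\sum_{(x,x')}\psi_\theta(x,x'),\qquad \psi_\theta^{(k)}=w_k\,[h_\theta(k|x)-y_k]\,\phi_{x,k}.$$

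**A final step.** Put $\hat J=D\Psi_N(\bar\theta)$, $\hat\Omega=N^{-1}\sum\psi_{\bar\theta}\psi_{\bar\theta}^\top$ and $\hat V=\hat J^{-1}\hat\Omega\hat J^{-\top}$. Define
$$\hat\theta=\arg\min_{\theta\in\Theta}\,(\theta-\bar\theta)^\top(\hat V+N^{-1/4}\mathrm{Id})^{-1}(\theta-\bar\theta).$$
The matrix $\hat J$ is block triangular with positive definite diagonal blocks. Hence $\hat\theta$ is defined on every regular dataset, by $K+1$ convex problems. If the model is separable, it equals the output of TCSR.

**Theorem 4.** *Suppose A3 holds. For $\rho<1$, let*
$$\lambda_\star=\frac{\cos\frac{\pi}{K+1}}{\sqrt{1-\rho}} .$$

*(a) Let $\rho<\sin^2\frac\pi{K+1}$ and $\lambda_\star<\lambda<1$. Almost surely, for all large $N$, TCSR on $\Theta$ started at the orthogonal projection of $\bar\theta$ converges to a fixed point $\tilde\theta_N$, with error $O(\lambda^i)$ after $i$ iterations. Moreover, $\tilde\theta_N\to\theta^\star$.*

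*(b) For all $K\ge 2$ and $\rho<1$, there is an instance with $\dim\Theta=1$ whose population map has derivative $-\lambda_\star$ at $\theta^\star$. Thus $\theta^\star$ can be repelling whenever $\rho>\sin^2\frac\pi{K+1}$.*

*(c) For every $\rho$, $\sqrt N(\hat\theta-\theta^\star)$ has a centered normal limit. Suppose that $1$ is not an eigenvalue of the derivative of the population map at $\theta^\star$, as in (a). Then every consistent sequence of TCSR fixed points is also asymptotically normal, with covariance at least that of $\hat\theta$ in the positive semidefinite order.*

*Sketch of proof.* In the Fisher metric, the derivative of $F$ at $\theta^\star$ is a compression of an operator $B$ with $B^K=0$ and $\|B\|\le(1-\rho)^{-1/2}$. The inequality of [11] bounds its eigenvalues. Part (b) is proved in Section 4.2. For (c), the fixed-point equations over $\Theta$ are linear combinations of those over $E$, and $\hat\theta$ uses the best combination. $\square$

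## 4 Examples

### 4.1 Four sequences

Take the Cox model with $K=2$ and one covariate, and name each state by its covariate. The data are $(1,\varnothing)$, $(-1,\varnothing)$ and the censored sequences $(1,-4)$, $(-1,4)$.

If $\beta\ne0$, then $\beta^+\neq0$, because the two labels at horizon 2 differ. The stationarity equations give $\alpha_1=0$ after one iteration. From the second iteration on, they give $\alpha_2=0$ and
$$3\tanh(\beta^+/2)=-\tanh(2\beta).$$
The sign of $\beta$ alternates. The map $|\beta|\mapsto|\beta^+|$ is increasing and bounded, with slope $4/3$ at zero, so $|\beta|$ tends to a positive limit. TCSR thus approaches a 2-cycle from every start with $\beta\neq0$.

### 4.2 A chain that attains the censoring threshold

The states are $0,\dots,K$, and sequences start at $0$. From $t$, the chain moves to $\varnothing$ or to $\min(t+1,K)$ with equal probability. Each non-terminal move is followed by censoring with probability $\rho$. One scalar parameter is shared by all horizons, and there are no offsets. Let $s_k=\sin\frac{k\pi}{K+1}$. The only nonzero features are
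$$\varphi_k:=\phi_{K-k,k}=(-1)^k(1-\rho)^{-(K-k)/2}s_k,\qquad k=1,\dots,K.$$
Assumption A3 holds with $\theta^\star=0$.

At $\theta^\star$, state $K-k$ has expected weight $2^{1-K}(1-\rho)^{K-k}$ at horizon $k$. Its mean label at a general $\theta$ is $\sigma(\varphi_{k-1}\theta)$, where $\varphi_0=0$. We differentiate the stationarity equation at zero. The derivatives of the weights multiply zero residuals, so
$$F'(0)=\frac{\sum_k(1-\rho)^{K-k}\varphi_k\varphi_{k-1}}{\sum_k(1-\rho)^{K-k}\varphi_k^2}=-\frac{\sum_ks_ks_{k-1}}{\sqrt{1-\rho}\,\sum_ks_k^2}=-\lambda_\star .$$
The last step uses $s_{k-1}+s_{k+1}=2s_k\cos\frac\pi{K+1}$ and $s_0=s_{K+1}=0$. This proves Theorem 4(b).

## 5 Conclusion & future work

Separability is exactly the condition under which TCSR converges on all regular data. With shared parameters, one can solve the separable problem first. Its solution serves either as a warm start or as the input to one final projection.

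Our general counterexamples use covariates of very different scales, so they do not contradict the stability observed in [1]. Theorem 4 is asymptotic and assumes a correct model. Its threshold is sharp over linear parameter sets, but we have not determined the threshold for the Cox model alone. We also do not know the smallest horizon at which a correct Cox model can oscillate without censoring.

## A Proofs

We repeatedly use the identity $H[y\|\sigma(u)]=\log(1+e^u)-yu$. This function of $u$ is strictly convex, has derivative $\sigma(u)-y$, and is at least $\min(y,1-y)|u|$.

### A.1 Proof of Theorem 1

**Part (a).** Fix $\vartheta^\circ\in\Theta$. Weights and labels lie in $[0,1]$, so there is a constant $\Lambda$ with $L(\vartheta^\circ;\theta)\le\Lambda$ for all $\theta$. Consider any $\vartheta\in\Theta$ with $L(\vartheta;\theta)\le\Lambda$. Each $L_k$ is nonnegative, hence at most $\Lambda$. By A2, $|\vartheta^{(1)}|\le r_1$ for a constant $r_1$.

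Suppose that $|\theta^{(l)}|\le r_l$ for all $l<k$. At horizon $k$, the positive weights are then bounded away from $0$, and their labels are bounded away from $0$ and $1$. The lower bound on $H$ and A1 give $|\vartheta^{(k)}|\le r_k$, where $r_k$ depends only on the data and $r_1,\dots,r_{k-1}$.

The same argument bounds the sublevel set uniformly for $\theta$ in any bounded set. By A1, $L$ is strictly convex in $\vartheta$. It is also jointly continuous. Hence $F$ is well defined and continuous.

Put $C=\{\theta\in\Theta:|\theta^{(k)}|\le r_k\text{ for all }k\}$. Then $F(C)\subseteq C$. By induction, the first $i$ blocks of $F^i(\theta)$ satisfy their bounds, so $F^K(\Theta)\subseteq C$. Brouwer's theorem gives a fixed point.

**Part (b).** Under (i), block $k$ of $F(\theta)$ depends only on the earlier blocks of $\theta$, so $F^K$ is constant. This gives (ii), and is the argument of [1]. Clearly (ii) implies (iii) and (iv). We now assume that $\Theta$ is not separable and refute (iii) and (iv).

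*Step 1: a coupling.* Let $\Pi$ be the Euclidean projection on $\Theta$. We claim that there are $j<k$, a point $b\in E$ and a vector $v$ supported on block $k$ such that
$$\Pi(b)^{(j)}\neq\Pi(b+v)^{(j)}.$$
Recall that $\Pi=\nabla\Gamma$ for $\Gamma(b)=\frac12|b|^2-\frac12\operatorname{dist}(b,\Theta)^2$. Suppose that the claim fails. Let $u$ and $v$ be supported on blocks $j<k$, respectively. Integrating along $u$ gives
$$\Gamma(b+u+v)-\Gamma(b+v)=\Gamma(b+u)-\Gamma(b).$$
Differentiating in $v$ gives $\Pi(b+u)^{(k)}=\Pi(b)^{(k)}$. So each block of $\Pi(b)$ depends only on the same block of $b$. The range $\Theta$ of $\Pi$ is then a product, a contradiction.

*Step 2: the data.* Let $\ell$ be an affine function of $\theta^{(j)}$, and put $\chi(\theta)=\sigma(\ell(\theta^{(j)}))$. We specify features and offsets through the logits of the hazards. All logits not mentioned are zero, including those of a state $o$.

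- For each coordinate $i$ of $E$, lying in block $l$ say, a state $x_i$ has logit $2^{l/2}(\theta_i-b_i)/n$ at horizon $l$. We include $n^3$ copies of each of $(x_i,\varnothing)$ and $(x_i,o,\varnothing)$.
- We include one sequence $(a,a',\varnothing)$. State $a$ has logit $n2^{k-2}v^\top\theta-n^2$ at horizon $k$. At horizon $j$, state $a'$ has logit $\ell$ if $j=k-1$, and $-\ell$ if $j<k-1$.

The dataset is uncensored, and the states $x_i$ make it regular. We compute $L/n$ up to terms free of $\vartheta$.

State $x_i$ has total weight $2^{2-l}n^3$ and mean label $1/2$ at horizon $l$. It contributes
$$2^{2-l}n^2\log\cosh\frac{2^{l/2}(\vartheta_i-b_i)}{2n}\;\longrightarrow\;\tfrac12(\vartheta_i-b_i)^2 .$$
The transition $(a,a')$ has $w_ky_k=f_\theta(k-1|a')=2^{2-k}\chi(\theta)$. Its term $\log(1+e^u)$ vanishes in the limit, so its contribution tends to $-\chi(\theta)v^\top\vartheta$. The transition $(a',\varnothing)$ contributes $O(1/n)$.

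Hence $L/n$ tends to $\frac12|\vartheta-b-\chi(\theta)v|^2$, uniformly over bounded $\vartheta$ and all $\theta$. On $\Theta$, this limit exceeds its minimum by at least $\varepsilon^2/2$ at distance $\varepsilon$ from its minimizer. These minimizers lie in a bounded set, and $L$ is convex. Therefore
$$\sup_{\theta\in\Theta}\big|F(\theta)-\Pi(b+\chi(\theta)v)\big|\to0\qquad(n\to\infty).$$

*Step 3: the switch.* For $s\in\{0,1\}$, let $z_s=\Pi(b+sv)$ and $U_s=\{\theta\in\Theta:|\theta-z_s|\le\varepsilon\}$, where $\varepsilon=|z_0^{(j)}-z_1^{(j)}|/3$. A hyperplane in block $j$ strictly separates $U_0$ from $U_1$. We can thus choose $\ell$ so that $|\chi-s|\,|v|\le\varepsilon/2$ on $U_s$.

Since $\Pi$ is nonexpansive, $F(U_s)\subseteq U_s$ for large $n$. Each $U_s$ then contains a fixed point, which refutes (iv). Replacing $\ell$ by $-\ell$ gives $F(U_s)\subseteq U_{1-s}$, which refutes (iii). $\square$

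### A.2 Proof of Theorem 2

We first remove the baseline from the problem. For a dataset $\mathcal G$ with covariates in $\mathbf R^D$ and an integer $r\ge1$, put $\kappa=r(2-2^{1-K})$ and
$$M_\beta(\gamma)=\tfrac12|\gamma|^2+\kappa^{-1}L_{\mathcal G}\big((0,\gamma);(0,\beta)\big),\qquad R(\beta)=\arg\min_\gamma M_\beta(\gamma).$$
By strong convexity,
$$|\gamma-R(\beta)|\le|\nabla M_\beta(\gamma)|\quad\text{for all }\gamma.\tag{1}$$

**Lemma 5.** *For every $\varepsilon>0$, one can add a balanced dataset to $\mathcal G$ so that the union is regular and the following holds. There is a compact box $A_0$ with $0$ in its interior such that, for all $\alpha\in A_0$ and $\beta\in\mathbf R^D$, we have $\alpha^+\in\operatorname{int}A_0$ and $|\beta^+-R(\beta)|<\varepsilon$.*

*Proof.* Let $o$ have covariate $0$, and let $x_{i,\pm}$ have covariate $\pm e_i/n$. For each $i$ and each sign, add $rn^2$ copies of each of $(x_{i,\pm},\varnothing)$ and $(x_{i,\pm},o,o,\varnothing)$. These sequences are balanced and make the union regular.

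Put $p_0=1/2$, $p_k=\sigma(\alpha_k)$ and $W_k=\prod_{l=0}^{k-2}(1-p_l)$. At horizon $k$, each $x_{i,\pm}$ has total weight $2rn^2W_k$, and $o$ has total weight $4Drn^2W_k$. All have mean label $p_{k-1}$. Let
$$A_0=\{\alpha:|p_k-\tfrac12|\le kn^{-1/2}\text{ for all }k\}.$$
On $A_0$ we have $W_k=2^{1-k}+O(n^{-1/2})$. All implied constants in this proof are independent of $n$, $\alpha\in A_0$ and $\beta$.

The gradient of $L_{\mathcal G}$ in its first argument is uniformly bounded. With $t_i=\beta_i^+/n$, the stationarity equations therefore give
$$\sum_i\big[\sigma(\alpha_k^++t_i)+\sigma(\alpha_k^+-t_i)+2\sigma(\alpha_k^+)-4p_{k-1}\big]=O(n^{-2}),\tag{2}$$
$$2rn\sum_kW_k\big[\sigma(\alpha_k^++t_i)-\sigma(\alpha_k^+-t_i)\big]=-\partial_{\beta_i^+}L_{\mathcal G}(\theta^+;\theta)=O(1).\tag{3}$$

Both $\sigma(a+t)+\sigma(a-t)-1$ and $2\sigma(a)-1$ have the sign of $a$. So (2) with $k=1$ gives $\alpha_1^+=O(n^{-2})$. Every term on the left of (3) has the sign of $t_i$, so its first term gives $t_i=O(1/n)$. Now (2) gives $\sigma(\alpha_k^+)=p_{k-1}+O(1/n)$. Hence $\alpha^+\in\operatorname{int}A_0$ for large $n$.

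By the mean value theorem, the left side of (3) is $\kappa\beta_i^++O(n^{-1/2})$. The right side is Lipschitz in $(\alpha^+,\alpha)$, uniformly in $(\beta^+,\beta)$. Thus $\nabla M_\beta(\beta^+)=O(n^{-1/2})$, and (1) finishes the proof. $\square$

**A threshold network.** We may assume $\eta<1$. Call $s:\mathbf R\to[0,1]$ *$\tau$-sharp* if $|s(t)-\mathbf 1\{t<0\}|\le\tau$ whenever $|t|\ge\tau$. Consider finite sums
$$\Phi_s(\beta)=b-\sum_jc_j\,s(u_j^\top\beta)\,e_{i(j)},\qquad b_0=1,\quad c_j>0,\quad i(j)\in\{1,\dots,d\}.$$
We claim that the coefficients and $\tau,\eta_0\in(0,1/2)$ can be chosen so that, for every $\tau$-sharp $s$,
$$|\Phi_s(\beta)-(1,g(z))|\le\eta/2\quad\text{on }\Delta=[1-\eta_0,1+\eta_0]\times I.\tag{4}$$

To see this, approximate each coordinate of $g$ by a polynomial. Powers of linear forms span the polynomials, so each is a finite sum of continuous ridge functions $\zeta(a^\top z)$. Approximate each $\zeta$ uniformly by a step function with distinct jump points $t_l$ and arbitrarily small jumps. Write a downward jump of size $c$ as $-c\,\mathbf 1\{t_l-a^\top z<0\}$, and an upward jump as $c-c\,\mathbf 1\{a^\top z-t_l<0\}$.

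Now replace $t_l$ by $t_l\beta_0$ and the indicators by $s$. For small $\tau$ and $\eta_0$, at most one jump point of each ridge function lies within $\tau+\eta_0\max_l|t_l|$ of $a^\top z$. That term changes by at most its jump. Every other term changes by at most $\tau$ times its jump. This proves (4).

Coordinate $0$ of $\Phi_s$ is exactly $1$, and all coordinates are at least $1/2$ on $\Delta$. We will make $R$ arbitrarily close to $\Phi_s$ on $\Delta$, for some $\tau$-sharp $s$. The theorem then follows from Lemma 5, with $A=A_0\times[1-\eta_0,1+\eta_0]$.

**Part (a).** Choose $\nu$ so large that $s(t)=1-\sigma(\nu t)^{K-1}$ is $\tau$-sharp. The dataset $\mathcal G$ contains:

- for each $j$, one sequence $(a_j,a_j',\varnothing)$ with covariates $-\kappa c_je_{i(j)}$ and $-\nu u_j$;
- $m=\lceil\kappa^2\rceil$ sequences $(x,\varnothing)$ with covariate $2\kappa b/m$.

The transition $(a_j,a_j')$ has $\sum_kw_ky_k=1-S(K-1|a_j')=s(u_j^\top\beta)$ and total weight $\omega_j\le K$. The transitions $(a_j',\varnothing)$ contribute $O(1/\kappa)$ to $\nabla M_\beta$. Therefore
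$$\nabla M_\beta(\gamma)=\gamma+\sum_jc_j\big[s(u_j^\top\beta)-\omega_j\sigma(-\kappa c_j\gamma_{i(j)})\big]e_{i(j)}-2b\,\sigma(-2\kappa b^\top\gamma/m)+O(1/\kappa).$$
Take $\gamma=\Phi_s(\beta)$, which is bounded and has coordinates at least $1/2$. As $r\to\infty$, the gradient tends to zero uniformly on $\Delta$. By (1), $R\to\Phi_s$.

**Part (b).** Let $\mathcal G(v,u)$ be the balanced dataset
$$(a,\varnothing),\quad(a,\varnothing),\quad(a,a',\varnothing),\quad(a,a',o,o,\varnothing),$$
where $a$, $a'$ and $o$ have covariates $v$, $\sqrt K\,u$ and $0$. Put
$$s_K(t)=\frac1K\sum_{l=0}^{K-2}\sigma(-\sqrt K\,t)^l .$$
For $t\ge\tau$ we have $s_K(t)\le2/K$. For $t\le-\tau$ we have $s_K(t)\ge(1-1/K)(1-Ke^{-\tau\sqrt K})$. So $s_K$ is $\tau$-sharp for large $K$.

At $\alpha=0$, each of the two transitions $(a,a')$ has $\sum_{k\ge2}w_k=Ks_K(u^\top\beta)$ and $\sum_kw_ky_k\le1$. Every other transition has total weight at most $3$. Hence
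$$\nabla_\gamma L_{\mathcal G(v,u)}=2K\,s_K(u^\top\beta)\,\sigma(v^\top\gamma)\,v+O(|v|+\sqrt K|u|),$$
with an absolute implied constant.

Take $r=K$, so that $\kappa/(2K)\to1$. Let $\mathcal G$ consist of $m$ copies of $\mathcal G(2c_je_{i(j)}/m,\,u_j)$ for each $j$, and $m$ copies of $\mathcal G(-2b/m,\,-e_0)$. Note that $s_K(-\beta_0)\to1$ on $\Delta$. Uniformly over $\beta\in\Delta$ and bounded $\gamma$, we obtain
$$\nabla M_\beta(\gamma)=\gamma-\Phi_{s_K}(\beta)+O(1/m)+o(1),$$
where the last term vanishes as $K\to\infty$ with $m$ fixed. Choose $m$ large, then $K$ large, and apply (1) at $\gamma=\Phi_{s_K}(\beta)$. The sequences added by Lemma 5 keep the dataset balanced. $\square$

### A.3 Proof of Corollary 3

Take $d=1$ and disjoint closed intervals $I_1,\dots,I_{q+2}\subset[1,2]$ of radius greater than $\eta$. Let $\varsigma$ be the permutation that swaps the last two indices and fixes the others. Choose a continuous $g$ that sends all of $I_i$ to the midpoint of $I_{\varsigma(i)}$. Theorem 2(b) gives a balanced dataset with
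$$F(A\times I_i)\subseteq\operatorname{int}(A\times I_{\varsigma(i)})\quad\text{for all }i.\tag{5}$$

Consider its empirical chain, started from its empirical initial distribution $\mu_0$. Let $P$ be the transition matrix among non-terminal states. The expected visit counts of this chain solve $\mu=\mu_0+\mu P$, and so do the average visit counts of the dataset. The solution is unique because $P$ has row sums $1/2$. Sampled transition frequencies therefore converge almost surely to those of the dataset, and they eventually have the same support.

By the implicit function theorem, $F$ is jointly continuous in $\theta$ and these frequencies. By compactness, (5) holds for all large $N$. The first $q$ sets contain fixed points, all with $\beta_0\ge1/2$, whereas $\theta^\star=0$. Orbits starting in the last two sets alternate between them. $\square$

### A.4 Proof of Theorem 4

All hazards lie in $(0,1)$, so sequence lengths have geometric tails. Almost surely, the data are eventually regular for both $\Theta$ and $E$, and the transition counts divided by $N$ converge to $\mu(x)p(x'|x)$. We write $F_N$ for the sample map and $F$ for the population map.

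**Part (a).** Let $q_{\theta,x}=(f_\theta(1|x),\dots,f_\theta(K|x),S_\theta(K|x))$ and $q^\star=q_{\theta^\star}$. For $u\in\mathbf R^{K+1}$, put
$$Tu=(0,u_1,\dots,u_{K-1},u_K+u_{K+1}).$$
Expanding the logarithms, as in [1, Proposition 3], shows that the population loss is
$$\sum_x\mu(x)\,H\Big[p(\varnothing|x)e_1+\sum_{x'\ne\varnothing}p(x'|x)\,Tq_{\theta,x'}\,\Big\|\,q_{\vartheta,x}\Big].$$
At $\theta=\theta^\star$, the first argument is $q_x^\star$ by the Markov property. Hence $F(\theta^\star)=\theta^\star$. The same holds over $E$.

The bound on censoring gives, for $x'\neq\varnothing$,
$$\mu(x')\ge(1-\rho)\sum_x\mu(x)p(x'|x).\tag{6}$$
In particular, the non-terminal successors of a state with $\mu>0$ also have $\mu>0$.

Let $\mathcal H$ be the space of families $(u_x)_{\mu(x)>0}$ of zero-sum vectors in $\mathbf R^{K+1}$, with Hilbert norm
$$\|u\|^2=\sum_x\mu(x)\sum_k\frac{u_{x,k}^2}{q^\star_{x,k}}.$$
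Define $(Bu)_x=\sum_{x'\neq\varnothing}p(x'|x)Tu_{x'}$. After $K$ applications of $B$, the first $K$ coordinates vanish, and the last vanishes because the sum is zero. Thus $B^K=0$.

The first coordinate of $(Bu)_x$ is zero. To each other coordinate we apply the Cauchy–Schwarz inequality $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$, with $q^\star_{x,k}$ expanded over successors. Together with (6), this gives
$$\|Bu\|^2\le\sum_{x}\mu(x)\sum_{x'\neq\varnothing}p(x'|x)\sum_k\frac{u_{x',k}^2}{q^\star_{x',k}}\le\frac{\|u\|^2}{1-\rho}.$$

Let $G:\Theta\to\mathcal H$ be the derivative of $\theta\mapsto q_\theta$ at $\theta^\star$. It is injective, because the logits are smooth functions of $q_\theta$ and the features span. At $\vartheta=\theta=\theta^\star$, the Hessian of the loss in $\vartheta$ is the Fisher information $G^*G$, and the mixed derivative is $-G^*BG$. The implicit function theorem gives
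$$DF(\theta^\star)=(G^*G)^{-1}G^*BG.$$
A complex eigenpair $(\xi,v)$ of this matrix satisfies $\xi\|Gv\|^2=\langle BGv,Gv\rangle$.

The Haagerup–de la Harpe inequality [11] states that a bounded operator on a complex Hilbert space with $B^K=0$ satisfies
$$|\langle Bu,u\rangle|\le\|B\|\cos\tfrac\pi{K+1}\,\|u\|^2\quad\text{for all }u.$$
Hence $DF(\theta^\star)$ has spectral radius at most $\lambda_\star$.

Choose a norm on $\Theta$ in which $\|DF(\theta^\star)\|<\lambda$. By the implicit function theorem, the TCSR map is jointly $C^1$ in $\theta$ and the normalized counts. So there is a fixed closed ball around $\theta^\star$ on which $F_N$ is eventually $\lambda$-Lipschitz, and $F_N(\theta^\star)\to\theta^\star$. Eventually $F_N$ is a contraction of this ball into itself. Its fixed point lies within $\|F_N(\theta^\star)-\theta^\star\|/(1-\lambda)$ of $\theta^\star$.

Finally, $\bar\theta$ does not depend on the initialization, so it equals the $K$th sample iterate over $E$ started at $\theta^\star$. By continuity, $\bar\theta\to\theta^\star$ almost surely. This argument is valid for every $\rho$. The projection of $\bar\theta$ therefore eventually lies in the ball.

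**Part (b)** was proved in Section 4.2.

**Part (c).** At $\theta^\star$, given the past and a move from $x$, the mean of $w_k$ is $S(k-1|x)$ and the mean of $w_ky_k$ is $f(k|x)$. Along a sequence, the terms $\psi_{\theta^\star}$ are thus bounded martingale differences. The central limit theorem over sequences gives
$$\sqrt N\,\Psi_N(\theta^\star)\Rightarrow\mathcal N(0,\Omega),\qquad\Omega=\sum_{x,x'}\mu(x)p(x'|x)\,\psi_{\theta^\star}\psi_{\theta^\star}^\top .$$
The limit $J$ of $D\Psi_N(\theta^\star)$ is block triangular with positive definite diagonal blocks, so it is invertible. Expanding $\Psi_N(\bar\theta)=0$ around $\theta^\star$ yields
$$\sqrt N(\bar\theta-\theta^\star)=-J^{-1}\sqrt N\,\Psi_N(\theta^\star)+o_P(1)\Rightarrow Z\sim\mathcal N(0,V),\qquad V=J^{-1}\Omega J^{-\top}.$$
The matrix $\hat V$ is a smooth function of $\bar\theta$ and the normalized counts. Hence $\hat V-V=O_P(N^{-1/2})$.

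Use subscripts $1$ and $2$ for the orthogonal decomposition $E=\Theta\oplus\Theta^\perp$, and put $\delta=N^{-1/4}$. Solving the quadratic problem gives
$$\hat\theta=\bar\theta_1-\hat C\bar\theta_2,\qquad\hat C=\hat V_{12}(\hat V_{22}+\delta\,\mathrm{Id})^{-1}.$$
Since $V$ is positive semidefinite, $\ker V_{22}\subseteq\ker V_{12}$. So $C_\delta=V_{12}(V_{22}+\delta\,\mathrm{Id})^{-1}$ tends to $C_0=V_{12}V_{22}^\dagger$, where $\dagger$ denotes the pseudoinverse. Moreover,
$$\hat C-C_\delta=\big[(\hat V_{12}-V_{12})-C_\delta(\hat V_{22}-V_{22})\big](\hat V_{22}+\delta\,\mathrm{Id})^{-1}=O_P(N^{-1/4}).$$
It follows that $\sqrt N(\hat\theta-\theta^\star)\Rightarrow Z_1-C_0Z_2$. This limit is uncorrelated with $Z_2$. It therefore has the smallest covariance among all vectors of the form $Z_1-CZ_2$.

A fixed point $\tilde\theta\in\Theta$ of $F_N$ solves $\Psi_N(\tilde\theta)_1=0$. The matrix $J_{11}$ is the positive definite Hessian of the population loss on $\Theta$, multiplied by $\mathrm{Id}-DF(\theta^\star)$. It is invertible by hypothesis. If $\tilde\theta$ is consistent, the same expansion gives
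$$\sqrt N(\tilde\theta-\theta^\star)\Rightarrow J_{11}^{-1}(JZ)_1=Z_1+J_{11}^{-1}J_{12}Z_2 .$$
This is of the form $Z_1-CZ_2$, which proves the comparison. $\square$
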